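# Fast convergence for nonsmooth bilinearly coupled saddle point problems with proximal oracles: a characterization of the coupling operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex-concave problem $\min_x\max_y f(x)+\langle Ax,y\rangle-g(y)$ in Hilbert spaces, where $g$ is nonsmooth and is accessed through its proximal mapping. The operator $A$ is fixed, a bound on the norm of a saddle point is known, and only oracle calls to $f$ and $g$ are counted. First, when $f$ has a Lipschitz continuous gradient, we prove that a primal-dual gap of order $O(1/k^2)$ is attainable with $k$ calls if and only if the range of $A$ has finite codimension or the singular values of $A$ satisfy $s_j=O(1/j)$. This settles the oracle version of a question of Ding, Fliege and Vuong. Second, when both functions are nonsmooth and accessed through proximal mappings, we prove that the classical rate $O(1/k)$ can be improved to $o(1/k)$ if and only if $A$ is compact. If $s_{2j}/s_j$ is bounded away from zero, the optimal rate in this case is $\Theta(s_k/k)$. The upper bounds come from deterministic cutting plane methods. The lower bounds hold for all randomized methods, even if linear systems involving $A$ are solved exactly.

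**Key Words:** Saddle point problem; Convergence rates; Proximal oracle; Singular values; Cutting plane method; Lower complexity bounds

**Mathematics Subject Classification:** 47B06; 49J35; 65K10; 68Q25; 90C25

## 1 Introduction

Let $A\neq0$ be a bounded linear operator between real Hilbert spaces $\mathcal X$ and $\mathcal Y$. We consider the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ L(x,y):=f(x)+\langle Ax,y\rangle-g(y),\tag{1.1}$$

where $f$ and $g$ are proper, convex and lower semicontinuous. We assume that (1.1) has a saddle point $(x^*,y^*)$ with $\|x^*\|\le1$ and $\|y^*\|\le 1$. A general radius $R$ is handled by passing to $R^{-2}L(Rx,Ry)$, which multiplies all our error bounds by $R^2$.

For a pair $\hat z=(\hat x,\hat y)$ we use two error measures:

$$\mathcal G(\hat z):=L(\hat x,y^*)-L(x^*,\hat y),\qquad \operatorname{Gap}(\hat z):=\sup_{\|y\|\le1}L(\hat x,y)-\inf_{\|x\|\le1}L(x,\hat y).$$

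Both equal $+\infty$ outside $\operatorname{dom}f\times\operatorname{dom}g$, and $0\le\mathcal G\le\operatorname{Gap}$. We prove upper bounds for $\operatorname{Gap}$ and lower bounds for $\mathcal G$, so every result holds for both.

The algorithm of Chambolle and Pock [4] solves (1.1) at the rate $O(\|A\|/k)$. If $\nabla f$ is $l_f$-Lipschitz continuous, the rate $O(l_f/k^2+\|A\|/k)$ is obtained by Nesterov [21] and by Chen, Lan and Ouyang [5]. Nemirovski [18] and Ouyang and Xu [23] proved that the term $\|A\|/k$ is unavoidable when $A$ is chosen by an adversary and accessed through matrix-vector products. These lower bounds do not tell us what is possible for a given $A$, and they do not apply to methods that solve linear systems.

### 1.1 Fast rates and the coupling operator

Linear solves do change the picture for smooth problems. Building on work for linear constraints such as [2], Ding, Fliege and Vuong [7] studied the inertial system

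$$\begin{cases}\ddot x+\frac\alpha t\dot x+\nabla f(x)+A^*(y+\theta t\dot y)=0,\\ \ddot y+\frac\alpha t\dot y+\nabla g(y)-A(x+\theta t\dot x)=0.\end{cases}\tag{1.2}$$

Each step of their discretization evaluates $\nabla f$ and $\nabla g$ and inverts an operator of the form $I+sA^*A$. When both gradients are Lipschitz continuous, it achieves $\mathcal G=O(1/k^2)$ for every $A$. Further results on iterate convergence and little-$o$ rates are given by He and Fang [10].

The energy estimate for (1.2) does not use smoothness. Accordingly, [7, Section 4] asks for an algorithm with rate $O(1/k^2)$ when $g$ is only proper, convex and lower semicontinuous. Implicit schemes reach this rate by solving subproblems that contain both the nonsmooth function and $A$; see [8]. Such subproblems are generally not available in closed form. With the ordinary proximal mapping, the rate is known when $A$ is surjective; see [6]. We determine exactly which operators allow it.

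We use the following model. The proximal oracle of $g$ takes any $\eta>0$ and $y\in\mathcal Y$, and returns $p=\operatorname{prox}_{\eta g}(y)$ and $g(p)$. There are two classes of instances.

* In the class $\mathcal P$, both $f$ and $g$ are given by proximal oracles.
* In the class $\mathcal P(l_f)$, with $l_f>0$, the gradient of $f$ is $l_f$-Lipschitz continuous and the oracle of $f$ returns $f(x)$ and $\nabla f(x)$. The function $g$ is given by its proximal oracle.

A *method with $k$ calls* queries each oracle at most $k$ times. It knows $A$ and $l_f$, may be randomized, and may perform arbitrary measurable computations between queries. We denote by $\mathcal E_k(A)$ and $\mathcal E_k(A,l_f)$ the infimum, over such methods, of the worst-case expected value of $\mathcal G$ on the two classes.

The singular values of $A$ are

$$s_j=s_j(A):=\sup_{\dim E=j}\ \min_{x\in E,\ \|x\|=1}\|Ax\|=\inf_{\operatorname{rank}K<j}\|A-K\|,$$

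with $s_j=0$ for $j>\dim\mathcal X$. Recall that $s_j(A^*)=s_j(A)$, and that $s_j\to0$ exactly when $A$ is compact. We define $\nu_k$ and $\tau_k>0$ by

$$\nu_k:=\max_{j\le k}js_j,\qquad \sum_{j=1}^k\ln\Big(1+\frac{s_j^2}{\tau_k^2}\Big)=\frac k8.\tag{1.3}$$

Our contributions are as follows, where $\kappa>0$ and $C$ are absolute constants.

**(a) Two nonsmooth terms.** For every $A$ and every $k\geq1$,

$$\kappa\,\frac{s_{66k}}{k}\le\mathcal E_k(A)\le\frac{4\tau_k}{k}.$$

In particular, $\mathcal E_k(A)=\Theta(s_k/k)$ when $s_{2j}/s_j$ is bounded away from zero. In that case the $k$-th singular value replaces the norm in the classical rate. The algorithm uses $A$ only through products with $A$ and $A^*$.

**(b) One nonsmooth term.** For every $A$ we have $\mathcal E_k(A,l_f)\le C(l_f+\nu_k)/k^2$. If the range of $A$ has finite algebraic codimension, then $\mathcal E_k(A,l_f)=O(1/k^2)$. Otherwise, $\mathcal E_k(A,l_f)\ge\kappa\min\{l_f,s_{66k}/k\}$. Consequently,

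$$\mathcal E_k(A,l_f)=O(1/k^2)\quad\Longleftrightarrow\quad\operatorname{codim}\operatorname{ran}A<\infty\ \text{ or }\ \sup_j js_j<\infty .$$

If both conditions fail, no method has rate $O(1/k^2)$ on all instances, even with a constant that depends on the instance.

The negative results cover every discretization of (1.2) that makes a bounded number of these oracle calls per step. The positive results concern oracle complexity. Our algorithms are not discretizations of (1.2), and they solve auxiliary finite-dimensional problems whose cost we do not count.

Several earlier works are close to ours. Woodworth and Srebro [28] proved a lower bound of order $1/k$ for sums of functions with proximal oracles in high dimension, which corresponds to one particular known coupling. Karmarkar, O'Carroll and Sidford [11] reduced the number of matrix-vector products for matrix games below order $1/\varepsilon$ by learning low-rank approximations. In their setting $f$ and $g$ are given explicitly. Loginov et al. [15] use extragradient steps as deep cuts for variational inequalities on subsets of an $\ell_1$ ball. Our upper bounds also draw on the center of gravity method [14, 22], accuracy certificates [19] and level methods [12, 13]. Our lower bound follows the idea of Braverman et al. [3] that a random matrix retains its form after adaptive queries.

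### 1.2 Overview

Section 2 proves a cutting plane estimate and the upper bound for $\mathcal P$. Section 3 proves the two upper bounds for $\mathcal P(l_f)$. Section 4 contains the lower bounds and the resulting characterizations. Section 5 discusses the remaining questions.

## 2 A fast algorithm for two nonsmooth terms

### 2.1 Preliminary estimates

Throughout, $P_V$ is the orthogonal projection onto a closed subspace $V$, and $\iota_V$ is the indicator function of $V$. *Weights* are nonnegative numbers with sum one.

**Lemma 2.1.** *The sequence $\tau_k$ is nonincreasing, and*

$$\tau_k^2\le\frac8k\sum_{j\le k}s_j^2,\qquad \tau_k\le\frac{26\,\nu_k}{k}.$$

*If $s_{2j}\ge\delta s_j$ for some $\delta>0$ and all $j$, then $\tau_k\le C_\delta s_k$, where $C_\delta$ depends only on $\delta$.*

*Proof.* For fixed $\tau$, the average of $\ln(1+s_j^2/\tau^2)$ over $j\le k$ is nonincreasing in $k$. This gives the monotonicity. The first bound follows from $\ln(1+t)\le t$. Since $s_j\le\nu_k/j$ for $j\le k$,

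$$\frac k8\le\int_0^\infty\ln\Big(1+\frac{\nu_k^2}{\tau_k^2t^2}\Big)dt=\frac{\pi\nu_k}{\tau_k},$$

which gives the second bound. Under the last assumption, $s_j\le\delta^{-1}(k/j)^bs_k$ for $j\le k$, with $b=\log_2(1/\delta)$. Hence

$$\frac18\le\int_0^1\ln\big(1+\delta^{-2}(s_k/\tau_k)^2t^{-2b}\big)\,dt .$$

The integral tends to zero with $s_k/\tau_k$, so this ratio has a positive lower bound depending only on $\delta$. □

We need two classical facts.

* *Grünbaum's inequality* [16]. For a log-concave probability density on $\mathbb R^d$, every closed half-space containing the barycenter has probability at least $1/e$.
* *Šidák's inequality* [24]. For a centered Gaussian vector $(\xi_1,\dots,\xi_k)$ and $a_1,\dots,a_k\geq0$, we have $\mathbb P(|\xi_t|\le a_t\text{ for all }t)\ge\prod_t\mathbb P(|\xi_t|\le a_t)$.

Fix $k\ge1$ and a Hilbert space $\mathcal H$. To nonzero vectors $v_1,\dots,v_k\in\mathcal H$, which may be revealed one at a time, we associate *centers* $c_1,\dots,c_k$. Set $c_1=0$. Given $v_1,\dots,v_t$, put

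$$V_t=\operatorname{span}\{v_1,\dots,v_t\},\qquad K_t=\{u\in V_t:\langle v_i,u-c_i\rangle\le0\text{ for all }i\le t\},$$

and define

$$c_{t+1}=\frac{\int_{K_t}u\,e^{-k\|u\|^2/8}\,du}{\int_{K_t}e^{-k\|u\|^2/8}\,du}.\tag{2.1}$$

The integrals are taken in $V_t$. The next lemma holds for every admissible operator $B$, although the centers do not depend on $B$.

**Lemma 2.2.** *Let $B$ be a bounded linear operator from $\mathcal H$ to a Hilbert space, with $\sum_{j\le k}\ln(1+s_j(B)^2)\le k/4$. Write $|v|_B^2=\langle(I+B^*B)^{-1}v,v\rangle$. Then, for every $u\in\mathcal H$ with $\|u\|^2\le2$, there is $t\le k$ such that*

$$\langle v_t,c_t-u\rangle<\frac4{\sqrt k}\,|v_t|_B.\tag{2.2}$$

*Proof.* Let $V=V_k$ and $\rho=2/\sqrt k$, and let $\gamma$ be the Gaussian measure $N(0,\rho^2I)$ on $V$. The subset of $V$ defined by the first $t$ inequalities is the cylinder $K_t+(V\cap V_t^\perp)$, whose $\gamma$-barycenter is $c_{t+1}$. By Grünbaum's inequality, each cut retains a fraction of the measure between $1/e$ and $1-1/e$. Thus the centers are well defined, and

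$$\gamma(K_k)\le(1-1/e)^k\le e^{-0.45k}.\tag{2.3}$$

Suppose that (2.2) fails for all $t$. Then $P_Vu+Q\subset K_k$, where

$$Q=\{w\in V:|\langle v_t,w\rangle|\le2\rho|v_t|_B\text{ for all }t\le k\}.$$

Since $Q=-Q$, averaging the Gaussian density at $P_Vu+w$ and $P_Vu-w$ gives

$$\gamma(K_k)\ge e^{-\|u\|^2/(2\rho^2)}\gamma(Q)\ge e^{-k/4}\gamma(Q).$$

Let $H=I+B^*B$, $H_V=P_VH|_V$ and $\Sigma=P_VH^{-1}|_V$. In the formula $\langle H^{-1}v,v\rangle=\sup_w\{2\langle v,w\rangle-\langle Hw,w\rangle\}$, restrict $w$ to $V$. This shows that $H_V^{-1}\preceq\Sigma\preceq I$. As $\dim V\le k$,

$$\det\Sigma\ge(\det H_V)^{-1}\ge\prod_{j\le k}(1+s_j(B)^2)^{-1}\ge e^{-k/4}.$$

Because $\Sigma\preceq I$, the density of $\gamma$ is at least $\sqrt{\det\Sigma}$ times the density of $N(0,\rho^2\Sigma)$. Under the latter law, $\langle v_t,w\rangle$ has variance $\rho^2|v_t|_B^2$. Šidák's inequality therefore gives $\gamma(Q)\ge e^{-k/8}(0.95)^k$. It follows that $\gamma(K_k)\ge e^{-0.43k}$, contradicting (2.3). □

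### 2.2 Convergence rate for the primal-dual gap

On $\mathcal H=\mathcal X\times\mathcal Y$ define

$$F(x,y)=f(x)+g(y),\qquad S(x,y)=(A^*y,-Ax),\qquad\mathcal B=\{(x,y):\|x\|\le1,\ \|y\|\le1\}.$$

Then $S^*=-S$. The algorithm below generates separating vectors by forward-backward steps, as in [25, 26], and takes each step from the center (2.1).

**Algorithm 1.** Choose $k\ge1$ and $\eta>0$. For $t=1,\dots,k$, compute the center $c_t$ and set

$$z_t=\operatorname{prox}_{\eta F}(c_t-\eta Sc_t),\qquad v_t=(I-\eta S)(c_t-z_t).$$

If $v_t=0$, return $\hat z=z_t$ and $\Gamma=0$. Otherwise, after step $k$, compute weights $\pi_t$ attaining

$$\Gamma=\min_\pi\max_{u\in\mathcal B}\sum_{t=1}^k\pi_t\langle v_t,z_t-u\rangle,$$

and return $\hat z=\sum_t\pi_tz_t$ and $\Gamma$.

**Theorem 2.1.** *For every instance in $\mathcal P$, Algorithm 1 satisfies $\operatorname{Gap}(\hat z)\le\Gamma/\eta$. If $\eta\le1/\tau_k$, then $\Gamma\le4/k$. In particular, for $\eta=1/\tau_k$,*

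$$\operatorname{Gap}(\hat z)\le\frac{4\tau_k}{k}.$$

*Proof.* For $z=(x,y)$ and $u=(x',y')$ in $\operatorname{dom}F$, set

$$\Delta(z,u)=L(x,y')-L(x',y)=F(z)-F(u)+\langle Sz,z-u\rangle .$$

This function is convex in $z$. The definition of $z_t$ gives $v_t/\eta\in\partial F(z_t)+Sz_t$, and so $\Delta(z_t,u)\le\langle v_t,z_t-u\rangle/\eta$. Averaging proves the first assertion. It also settles the case in which some $v_t$ vanishes.

Now let $\eta\le1/\tau_k$ and $B=\eta S$. Approximating both blocks of $S$ by operators of rank less than $j$ shows that $s_{2j}(S)\le s_{2j-1}(S)\le s_j(A)$. By (1.3), $B$ satisfies the assumption of Lemma 2.2.

Put $d_t=c_t-z_t$. Since $S$ is skew-adjoint, $(I-\eta S)(I-\eta S)^*=I+B^*B$, and therefore

$$|v_t|_B=\|d_t\|,\qquad\langle v_t,d_t\rangle=\|d_t\|^2 .$$

For each $u\in\mathcal B$, Lemma 2.2 provides an index $t$ such that

$$\langle v_t,z_t-u\rangle=\langle v_t,c_t-u\rangle-\|d_t\|^2<\frac4{\sqrt k}\|d_t\|-\|d_t\|^2\le\frac4k .$$

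By the minimax theorem, $\Gamma=\max_{u\in\mathcal B}\min_t\langle v_t,z_t-u\rangle\le4/k$. □

**Remark 2.1.** No spectral information about $A$ is needed, not even its norm. Given $\varepsilon>0$, run Algorithm 1 for $k=1,2,4,\dots$ with $\eta=4/(k\varepsilon)$, and stop when $\Gamma\le4/k$. The output satisfies $\operatorname{Gap}\le\varepsilon$. The total number of steps is at most $4\min\{k:4\tau_k/k\le\varepsilon\}$. Each step uses one proximal call for each function and two products with each of $A$ and $A^*$.

## 3 Fast algorithms for one nonsmooth term

In this section the instance belongs to $\mathcal P(l_f)$, so the proximal mapping of $f$ is not available.

### 3.1 Reduction to level tests

Set $U(x)=\sup_{\|y\|\le1}L(x,y)$ and $D(y)=\inf_{\|x\|\le1}L(x,y)$, so that $\operatorname{Gap}(x,y)=U(x)-D(y)$. A *level test with tolerance $\varepsilon$* is a deterministic procedure which, given any $\omega\in\mathbb R$, returns

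$$\text{either }\hat x\text{ with }U(\hat x)\le\omega+\varepsilon,\qquad\text{or }\hat y\text{ with }D(\hat y)\ge\omega-\varepsilon .$$

**Lemma 3.1.** *Suppose that for every $k$ there is a level test with tolerance $\varepsilon_k$ and at most $C_0k$ calls, where $C_0\ge1$. Assume that $\varepsilon_1\ge l_f+3\|A\|$ and that $k^2\varepsilon_k$ is nondecreasing. Then a single deterministic method produces, for every $K\geq1$, a pair with $\operatorname{Gap}\le768\,C_0^2\,\varepsilon_K$ within $K$ calls.*

*Proof.* Let $y^0=\operatorname{prox}_{g/\|A\|}(0)$. Its definition gives $U(0)\le L(0,y^0)+\|A\|/2$. Since $y^*=\operatorname{prox}_{g/\|A\|}(y^*+Ax^*/\|A\|)$, we have $\|y^0-y^*\|\le2$. Using $\nabla f(x^*)+A^*y^*=0$ and the convexity of $f$, we obtain

$$D(y^0)\ge L(0,y^0)-\|\nabla f(0)+A^*y^0\|\ge L(0,y^0)-l_f-2\|A\| .$$

After one call we thus know a pair $(x,y)$ and numbers $a\le D(y)$ and $b\ge U(x)$ with $b-a\le\varepsilon_1$.

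A test with tolerance $\varepsilon_k$ at $\omega=(a+b)/2$ updates one point and its bound. It replaces $b-a$ by $(b-a)/2+\varepsilon_k$. Perform four such tests at each stage $k=2,4,8,\dots$. If $b-a\le3\varepsilon_{k/2}\le12\varepsilon_k$ before stage $k$, then $b-a\le(12/16+2)\varepsilon_k\le3\varepsilon_k$ after it. Hence a pair with $\operatorname{Gap}\le3\varepsilon_k$ is found within $8C_0k$ calls.

Given $K$, take the largest power of two $k$ with $8C_0k\le K$. If there is none, take $k=1$ and use the initial pair. Then $K/(16C_0)<k\le K$, and $3\varepsilon_k\le3(K/k)^2\varepsilon_K\le768C_0^2\varepsilon_K$. □

### 3.2 A rate in terms of the singular values

Fix $k$ and set

$$\mu=\frac{8\tau_k}k,\qquad\Lambda=l_f+\frac{\tau_k^2}\mu,\qquad M=\Lambda I+\frac1\mu A^*A,\qquad\beta=4\sqrt{\Lambda/k}.$$

Following [21], we introduce the smoothed primal function

$$\Psi(x)=\max_y\Big\{L(x,y)-\frac\mu2\|y\|^2\Big\}.$$

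The maximum is attained at $y(x)=\operatorname{prox}_{g/\mu}(Ax/\mu)$, and $\nabla\Psi(x)=\nabla f(x)+A^*y(x)$. We have $U\le\Psi+\mu/2$. The conjugate of $g+\frac\mu2\|\cdot\|^2$ has a $1/\mu$-Lipschitz continuous gradient. Therefore the affine function $m_w(x)=\Psi(w)+\langle\nabla\Psi(w),x-w\rangle$ satisfies

$$m_w(x)\le\Psi(x)\le m_w(x)+\tfrac12\langle M(x-w),x-w\rangle,\qquad m_w(x)\le L(x,y(w)).\tag{3.1}$$

The next test is an accelerated level method in the spirit of [12], with the centers (2.1) taken in $\mathcal H=\mathcal X$.

**Algorithm 2.** Given $\omega$, start with $\bar x=0$, $j=0$ and $t=1$. Repeat the following steps.

1. Set $\alpha=2/(j+2)$, $w=(1-\alpha)\bar x+\alpha c_t$, $v=\nabla\Psi(w)$ and $q=\langle M^{-1}v,v\rangle$.
2. If $m_w(c_t)\le\omega+\beta\sqrt q$, replace $\bar x$ by $w-M^{-1}v$ and increase $j$ by one. If now $j=k$, return $\hat x=\bar x$.
3. If instead $m_w(c_t)>\omega+\beta\sqrt q$, make a cut. If $v=0$, return $\hat y=y(w)$. Otherwise record $v_t=v$ and $w_t=w$. If $t<k$, increase $t$ by one. If $t=k$, return $\hat y=\sum_i\pi_iy(w_i)$, where the weights maximize $\min_{\|x\|\le1}\sum_i\pi_im_{w_i}(x)$.

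**Theorem 3.1.** *Algorithm 2 is a level test with at most $2k$ calls and tolerance $32l_f/k^2+8\tau_k/k$. Consequently, a single deterministic method achieves on $\mathcal P(l_f)$, for every $k$,*

$$\operatorname{Gap}\le C\,\frac{l_f+\nu_k}{k^2}$$

*within $k$ calls, where $C$ is an absolute constant.*

*Proof.* Each pass uses one call and either stops or increases $j$ or $t$. Hence there are at most $2k$ calls.

In Step 2, write $x^+=w-M^{-1}v$. By (3.1),

$$\begin{aligned}\Psi(x^+)-\omega&\le(1-\alpha)m_w(\bar x)+\alpha m_w(c_t)-\frac q2-\omega\\&\le(1-\alpha)(\Psi(\bar x)-\omega)+\alpha\beta\sqrt q-\frac q2\\&\le(1-\alpha)(\Psi(\bar x)-\omega)+\frac{\alpha^2\beta^2}2 .\end{aligned}$$

The first such step has $\alpha=1$. By induction, $\Psi(\bar x)-\omega\le2\beta^2/(j+1)$ after $j\ge1$ such steps. If $\hat x$ is returned, then

$$U(\hat x)-\omega\le\frac{32\Lambda}{k^2}+\frac\mu2=\frac{32l_f}{k^2}+\frac{8\tau_k}k .$$

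If Step 3 stops with $v=0$, then $m_w$ is a constant larger than $\omega$, and (3.1) gives $D(\hat y)>\omega$.

It remains to consider the case of $k$ recorded cuts. Let $B=A/\sqrt{\mu\Lambda}$. Since $\mu\Lambda\ge\tau_k^2$, Lemma 2.2 applies. Moreover, $M=\Lambda(I+B^*B)$, so that $\beta\sqrt q=4|v|_B/\sqrt k$. For every $x$ with $\|x\|\le1$, the lemma gives an index $t$ such that

$$m_{w_t}(x)=m_{w_t}(c_t)-\langle v_t,c_t-x\rangle>\omega .$$

By the minimax theorem, the chosen weights satisfy $\sum_i\pi_im_{w_i}\ge\omega$ on the unit ball. Then (3.1) and the concavity of $L(x,\cdot)$ give $D(\hat y)\ge\omega$.

Finally, by Lemma 2.1 the tolerance is at most $\varepsilon_k=208(l_f+\nu_k)/k^2$. Since $\nu_1=\|A\|$ and $\nu_k$ is nondecreasing, Lemma 3.1 applies with $C_0=2$. □

### 3.3 Couplings whose range has finite codimension

Assume that $\operatorname{ran}A$ has finite codimension $r$. Such a range is closed. Thus $N=\ker A^*$ has dimension $r$, the Moore–Penrose inverse $A^\dagger$ is bounded, and $AA^\dagger=I-P_N$.

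For $w=(p,q)\in\mathcal W:=\ker A\times\mathcal Y$ and $\lambda\in N$, define

$$Tw=p+A^\dagger q,\qquad\Phi_\lambda(w)=f(Tw)+g^*(q)-\langle\lambda,q\rangle .$$

Since $ATw=q-P_Nq$, the Fenchel–Young inequality gives

$$L(Tw,y)\le\Phi_{P_Ny}(w).\tag{3.2}$$

For fixed $\lambda$, the function $\Phi_\lambda$ can be minimized by an accelerated proximal gradient method. A direct cutting plane search for $\lambda$ would multiply the cost by a logarithm. We avoid this by examining several values of $\lambda$ together and stopping as soon as one of them yields a cut.

Fix $k$ and put $\Lambda=l_f\|T\|^2+2$. The next lemma is the standard estimate for the method of [1, 27], with the dual iterates retained.

**Lemma 3.2.** *For each $\lambda\in N$ there is an iteration with two calls per step that has the following property. Its $n$-th step produces $\bar w_n=(\bar p_n,\bar q_n)$, $\bar y_n$ and a number $\phi_n\ge f(T\bar w_n)+g^*(\bar q_n)$ such that, for all $w=(p,q)\in\mathcal W$,*

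$$\phi_n-\langle\lambda,\bar q_n\rangle+\frac{\|\bar w_n\|^2}{k^2}\le f(Tw)+\langle q,\bar y_n-\lambda\rangle-g(\bar y_n)+\Big(\frac1{k^2}+\frac{2\Lambda}{n^2}\Big)\|w\|^2.\tag{3.3}$$

*Proof.* The function $h(w)=f(Tw)-\langle\lambda,q\rangle+\|w\|^2/k^2$ is convex with $\Lambda$-Lipschitz continuous gradient. Start from $w_0=\bar w_0=0$. With $\alpha_n=2/(n+1)$, set

$$\begin{aligned}\tilde w_n&=(1-\alpha_n)\bar w_{n-1}+\alpha_nw_{n-1},\\ w_n=(p_n,q_n)&=\operatorname*{argmin}_{w=(p,q)}\Big\{\langle\nabla h(\tilde w_n),w\rangle+g^*(q)+\frac\Lambda n\|w-w_{n-1}\|^2\Big\},\\ \bar w_n&=(1-\alpha_n)\bar w_{n-1}+\alpha_nw_n .\end{aligned}$$

By Moreau's identity, one proximal call to $g$ gives $w_n$, together with $y_n$ and $g(y_n)$ satisfying

$$\nabla h(\tilde w_n)+(0,y_n)=\frac{2\Lambda}n(w_{n-1}-w_n),\qquad g^*(q_n)=\langle q_n,y_n\rangle-g(y_n).$$

The point $\bar w_n$ is the average of $w_1,\dots,w_n$ with weights $2i/(n(n+1))$. Let $\bar y_n$ and $G_n$ be the same averages of the $y_i$ and of the $g^*(q_i)$. Set $\phi_n=f(T\bar w_n)+G_n$. Convexity gives $G_n\ge g^*(\bar q_n)$, and the left side of (3.3) equals $e_n:=h(\bar w_n)+G_n$.

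The descent lemma, the convexity of $h$ and the inequality $\Lambda\alpha_n/2\le\Lambda/n$ now yield

$$e_n\le(1-\alpha_n)e_{n-1}+\alpha_n\Big[h(w)+\langle q,y_n\rangle-g(y_n)+\frac\Lambda n\big(\|w-w_{n-1}\|^2-\|w-w_n\|^2\big)\Big].$$

The first term is absent for $n=1$. Multiplying by $n(n+1)/2$, summing and using the convexity of $g$, we obtain (3.3). □

For $x\in\mathcal X$, the vector $w=(P_{\ker A}x,Ax)$ satisfies $Tw=x$ and $\langle Ax,\lambda\rangle=0$. Hence, if the left side of (3.3) is at least $\omega$ at step $n=k$, then

$$D(\bar y_k)\ge\omega-\frac{(1+2\Lambda)(1+\|A\|^2)}{k^2}.\tag{3.4}$$

When $r=0$, this already gives a level test with $2k$ calls. Indeed, take $\lambda=0$. If the left side of (3.3) is smaller than $\omega$ at step $k$, then (3.2) gives $U(T\bar w_k)\le\omega$.

Let $r\ge1$. By John's theorem, every convex body $K\subset N$ contains an ellipsoid of volume at least $r^{-r}\operatorname{vol}K$. As in the shallow cut method [9], we consider $2r$ points near its center. The *probes* of $K$ are the midpoints of the $2r$ principal semi-axes of this ellipsoid. Each probe is the center of a half-size copy of the ellipsoid contained in $K$. Thus there is $\chi\in(0,1)$, depending only on $r$, with the following properties.

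* (P1) The convex hull of the probes has volume at least $\chi\operatorname{vol}K$.
* (P2) Every closed half-space containing a probe meets $K$ in volume at least $\chi\operatorname{vol}K$.

**Algorithm 3.** Given $\omega$, let $K_0$ be the ball of radius $2$ about the origin of $N$. Round $i=1,2,\dots$ consists of the following steps.

1. Run the iterations of Lemma 3.2 for all probes of $K_{i-1}$ in lockstep. Interrupt them at the first $n\le k$ for which the left side of (3.3) is smaller than $\omega$ for some probe. If there is no such $n$, return $\hat y=\bar y_k$ from any probe.
2. For a probe that caused the interruption, record $w^i=\bar w_n$ and the affine function $b_i(\lambda)=\phi_n-\langle\lambda,\bar q_n\rangle$. Set
$$K_i=\{\lambda\in K_{i-1}:b_i(\lambda)+\|w^i\|^2/k^2\ge\omega\}.$$
3. If there are weights with $\sum_{j\le i}\pi_jb_j\le\omega+1/k^2$ on the unit ball of $N$, return $\hat x=\sum_j\pi_jTw^j$.

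**Theorem 3.2.** *If $\operatorname{ran}A$ has finite codimension, then a single deterministic method achieves on $\mathcal P(l_f)$, for every $k$, the bound $\operatorname{Gap}\le C(A,l_f)/k^2$ within $k$ calls.*

*Proof.* By Lemma 3.1, it suffices to give a level test with tolerance $O(1/k^2)$ and $O(k)$ calls. The case $r=0$ was treated above, so we consider Algorithm 3. An output in Step 1 satisfies (3.4). Since $b_j(\lambda)\ge\Phi_\lambda(w^j)$, an output in Step 3 satisfies $U(\hat x)\le\omega+1/k^2$ by (3.2). It remains to count the calls.

Suppose that $m$ rounds have been completed without stopping. By the minimax theorem, there is $\lambda^\circ\in N$ with $\|\lambda^\circ\|\le1$ and

$$b_j(\lambda^\circ)\ge\omega+1/k^2\qquad\text{for all }j\le m.\tag{3.5}$$

The slope of $b_j$ has norm at most $\|w^j\|\le1+\|w^j\|^2$. Hence $K_m$ contains the ball of radius $1/k^2$ about $\lambda^\circ$. In particular, the next round is well defined. By (P2), $\operatorname{vol}K_i\le(1-\chi)\operatorname{vol}K_{i-1}$ for every $i\le m$. Thus $m=O(\ln(2k))$.

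Fix $n$ with $1\le n<k$, and suppose that some round $i\le m$ lasts more than $n$ steps. Let $Z$ be the convex hull of its probes. Apply (3.3) at step $n$ of this round with $w=w^j$, and use $\langle q,\bar y_n\rangle-g(\bar y_n)\le g^*(q)$. We obtain

$$b_j(\lambda)+\frac{\|w^j\|^2}{k^2}\ge\omega-\frac{2\Lambda}{n^2}\|w^j\|^2\qquad\text{for all }j\le m.\tag{3.6}$$

This holds at each probe, and hence for all $\lambda\in Z$.

Let $\theta=(1+2\Lambda k^2/n^2)^{-1}$, so that $(1-\theta)/k^2=2\Lambda\theta/n^2$. Combining (3.5) and (3.6) shows that $(1-\theta)\lambda^\circ+\theta Z\subset K_m$. By (P1),

$$\theta^r\chi\operatorname{vol}K_{i-1}\le\operatorname{vol}K_m\le(1-\chi)^{m-i+1}\operatorname{vol}K_{i-1}.$$

Take $i$ to be the first round that lasts more than $n$ steps. It follows that at most $C_r(1+\ln(1+2\Lambda k^2/n^2))$ of the first $m$ rounds last more than $n$ steps, where $C_r$ depends only on $r$. The total length of these $m$ rounds is therefore at most

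$$m+C_r\sum_{n=1}^{k-1}\Big(1+\ln\Big(1+\frac{2\Lambda k^2}{n^2}\Big)\Big)\le m+C_r\big(1+\pi\sqrt{2\Lambda}\big)k=O(k).$$

The final round adds at most $k$ steps, and each step uses at most $4r$ calls. □

## 4 Lower bounds and characterization of the rates

When $A$ is compact, a hard instance for $k$ calls has to be built in a subspace of dimension $O(k)$, since the coupling may be much weaker on larger subspaces. We achieve this by hiding the solution along the axis of a random rotation.

### 4.1 The axis of a random rotation

Let $n$ be odd and let $O$ be Haar distributed on $SO(n)$. Almost surely, $\ker(O-I)$ is a line, and we let $u$ be a unit vector spanning it. The other eigenvalues are $e^{\pm i\theta_j}$, with $\theta_j\in(0,\pi)$ for $j\le(n-1)/2$. The expected counting measure of these angles has density

$$\frac2\pi\sum_{j=0}^{(n-3)/2}\sin^2\Big(\Big(j+\frac12\Big)\theta\Big)\le\frac n\pi\tag{4.1}$$

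on $(0,\pi)$; see [17, Chapter 3]. The reduction to a smaller orthogonal matrix in the next proof appears in Neretin [20].

**Lemma 4.1.** *Let $m\le n-2$. If a possibly randomized procedure computes $\hat u\in\mathbb R^n$ from at most $m$ adaptively chosen products with $O$ or $O^\top$, then*

$$\mathbb E\|P_{\mathbb R\hat u}u\|^2\le\frac{m+1}{n-m}.$$

*Proof.* Fix the internal randomness and append the product $O\hat u$. After $t$ products, the procedure knows the restriction of $O$ to a subspace $V_t$. This subspace is spanned by the vectors $q$ for which $Oq$ was requested and by the answers $O^\top q$.

We remove known components from each query, and insert new queries where necessary. We may then assume that there are exactly $m+1$ queries, each a unit vector $q$. It is orthogonal to $V_t$ for a product with $O$, and to $OV_t$ for a product with $O^\top$. Thus $\dim V_t=t$ and $\hat u\in V_{m+1}$. Since $Ou=u$, in both cases

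$$\|P_{V_{t+1}}u\|^2-\|P_{V_t}u\|^2=\langle q,u\rangle^2 .$$

It suffices to show that the conditional expectation of this increment is at most $1/(n-t)$.

Given the history, $O$ is uniformly distributed among the rotations with the recorded restriction to $V=V_t$. This follows by induction. Indeed, right multiplication by the rotations fixing $V+\mathbb Rq$ pointwise preserves the conditional law and the answer $Oq$, and it acts transitively on the rotations consistent with that answer. For $O^\top q$, use left multiplication instead.

We may therefore write $O=O_0\widetilde O$. Here $O_0$ is determined by the history, and $\widetilde O$ is the identity on $V$ and Haar distributed on $SO(V^\perp)$. By the symmetry between $O$ and $O^\top$, it is enough to treat a product with $O$, so that $q\in V^\perp$.

If $O_0$ fixes a nonzero vector of $V$, then $u\in V$ and the increment is zero. Otherwise, $I-P_VO_0|_V$ is invertible, because $P_VO_0a=a$ forces $O_0a=a$. For each $w\in V^\perp$ there are then unique vectors $a(w)\in V$ and $Qw\in V^\perp$ such that

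$$O_0(a(w)+w)=a(w)+Qw .$$

Comparing norms shows that the linear map $Q$ is orthogonal. A vector $a+w$, with $a\in V$ and $w\in V^\perp$, is fixed by $O$ if and only if $a=a(\widetilde Ow)$ and $Q\widetilde Ow=w$. Consequently, $P_{V^\perp}u$ is nonzero and spans $\ker(Q\widetilde O-I)$.

The matrix $Q\widetilde O$ is uniformly distributed on one component of the orthogonal group of $V^\perp$. Its law is invariant under conjugation by rotations, so its fixed line is uniformly distributed in $V^\perp$. The squared cosine of the angle between this line and $q$ has mean $1/(n-t)$, and it is at least $\langle q,u\rangle^2$. □

### 4.2 Hard instances for a given coupling

**Proposition 4.1.** *Let $k\geq1$, $n=32k+1$, $R>0$, $\sigma>0$ and $0<\mu\le\sigma/(2000n)$. Suppose that $E_1,E_2\subset\mathcal Y$ are orthogonal subspaces of dimension $n$ with*

$$\|A^*y\|\ge\sigma\|y\|\ \text{ on }E_1,\qquad\|A^*y\|\le\frac\mu{100}\|y\|\ \text{ on }E_2.\tag{4.2}$$

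*Let $f=\frac\mu2\|\cdot\|^2$. There is a random function*

$$g(y)=\frac\mu2\|y\|^2-\langle b,y\rangle+\iota_W(y),$$

*where $W\subset E_1+E_2$ is a subspace, $b\in E_2$ and $\|b\|\le\sigma R$, with the following properties. The saddle point always satisfies $\|(x^*,y^*)\|\le R$. Every method with at most $k$ calls to $g$ satisfies $\|\hat y-y^*\|\ge R/15$ with probability at least $1/4$.*

*Proof.* The saddle point is linear in $b$, so we may take $R=3$. Let $J_i:\mathbb R^n\to E_i$ be linear isometries. Let $O$ and $u$ be as above, and let $\xi\sim N(0,I_n)$ be independent of $O$. Define

$$J=\tfrac12J_1(I-O)+\tfrac12J_2(I+O),\qquad W=\operatorname{ran}J,\qquad b=\mu J_2\xi,\qquad\zeta=\langle\xi,u\rangle .$$

Then $J$ is an isometry, $Ju=J_2u$, and $\zeta$ is standard normal.

We first locate the saddle point $\bar z=(\bar x,\bar y)$ for the modified coupling $\bar A=(I-P_{E_2})A$. Put $G=\mu^{-2}J^*\bar A\bar A^*J$ and $\xi'=\frac12(I+O^\top)\xi$. Eliminating $x$ gives

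$$\bar y=J(I+G)^{-1}\xi',\qquad\bar x=-\bar A^*\bar y/\mu .$$

Since $\bar A^*J=\frac12A^*J_1(I-O)$, we have

$$Gu=0,\qquad G\succeq\frac{\sigma^2}{4\mu^2}(I-O)^\top(I-O).$$

Also $\langle\xi',u\rangle=\zeta$. Thus $(I+G)^{-1}\xi'=\zeta u+a$, with $a=(I+G)^{-1}P_{u^\perp}\xi'$, and

$$\|\bar z-(0,\zeta J_2u)\|^2=\langle(I+G)a,a\rangle=\langle(I+G)^{-1}P_{u^\perp}\xi',P_{u^\perp}\xi'\rangle .$$

Given $O$, the covariance of $\xi'$ is at most $I$. The conditional mean of the last expression is therefore at most the trace of $(I+G)^{-1}$ on $u^\perp$. By (4.1),

$$\mathbb E\|\bar z-(0,\zeta J_2u)\|^2\le\frac{2n}\pi\int_0^\pi\frac{d\theta}{1+(\sigma/\mu)^2\sin^2(\theta/2)}=\frac{2n}{\sqrt{1+\sigma^2/\mu^2}}\le10^{-3}.$$

Let $\Omega$ be the event that

$$\tfrac12\le|\zeta|\le2,\qquad\|\bar z-(0,\zeta J_2u)\|\le0.1,\qquad\|\xi\|^2\le100n .$$

By Markov's inequality, $\mathbb P(\Omega)\ge0.57-0.1-0.01=0.46$.

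Let $z^*$ be the saddle point for $A$. The saddle operator is $\mu$-strongly monotone, so $\mu\|z^*-\bar z\|\le\|A-\bar A\|\|\bar z\|$. By (4.2), $\|A-\bar A\|\le\mu/100$. On $\Omega$ we have $\|\bar z\|\le2.1$, and hence

$$\|z^*-(0,\zeta J_2u)\|\le0.13,\qquad\|z^*\|\le3,\qquad\|b\|\le\sigma.\tag{4.3}$$

Next, observe that

$$\operatorname{prox}_{\eta g}(y)=\frac{JJ^*(y+\eta b)}{1+\eta\mu}.$$

Given $\xi$, a call to $g$ can thus be simulated by one product with $O^\top$ and one with $O$. Apply Lemma 4.1 with $m=2k$ and $\hat u=J_2^*\hat y$. By Markov's inequality,

$$\mathbb P\big(\|P_{\mathbb R\hat u}u\|^2>1/2\big)\le\frac{2(2k+1)}{30k+1}\le0.2 .$$

With probability at least $0.26$, the event $\Omega$ occurs and $\|P_{\mathbb R\hat u}u\|^2\le1/2$. In that case (4.3) gives

$$\|\hat y-y^*\|\ge\|\hat u-\zeta u\|-0.13\ge\frac1{2\sqrt2}-0.13>\frac15 .$$

The law of $g$ conditioned on $\Omega$ has all the required properties. □

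To find the subspace $E_2$, we use the following observation.

**Lemma 4.2.** *Suppose that $\operatorname{ran}A$ has infinite codimension. For every finite-dimensional subspace $Z\subset\mathcal Y$, every $n$ and every $\delta>0$, there is an $n$-dimensional subspace of $Z^\perp$ on which $\|A^*y\|\le\delta\|y\|$.*

*Proof.* If $A^*$ were bounded below on $Z^\perp$, then $P_{Z^\perp}A$ would map onto $Z^\perp$. This would give $\operatorname{ran}A+Z=\mathcal Y$, a contradiction. The same holds for every finite-dimensional enlargement of $Z$. We can therefore choose orthonormal vectors $y_1,\dots,y_n\in Z^\perp$ successively with $\|A^*y_i\|\le\delta/\sqrt n$, and take their span. □

**Theorem 4.1.** *There is an absolute constant $\kappa>0$ such that, for every $k\ge1$, the following statements hold.*

*(1) For every $A$, $\mathcal E_k(A)\ge\kappa s_{66k}/k$.*

*(2) If $\operatorname{ran}A$ has infinite codimension, then $\mathcal E_k(A,l_f)\ge\kappa\min\{l_f,s_{66k}/k\}$.*

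*Both bounds remain valid if the method knows $f$ completely.*

*Proof.* We may assume that $\sigma:=s_{66k}/2$ is positive. Let $n=32k+1$. Since $2n\le66k$, there is a subspace $E\subset\mathcal Y$ of dimension $2n$ on which $\|A^*y\|\ge\sigma\|y\|$. Choose an orthonormal basis of $E$ that diagonalizes the form $\|A^*y\|^2$, and divide it into two halves. Their spans $E_1,E_2$ satisfy $A^*E_1\perp A^*E_2$.

For (1), let $\mathcal X_0=A^*E_1$ and $\mu=\sigma/(2000n)$. The adjoint of $A|_{\mathcal X_0}$ is $P_{\mathcal X_0}A^*$, which equals $A^*$ on $E_1$ and vanishes on $E_2$. Apply Proposition 4.1 to $A|_{\mathcal X_0}$ with $R=1$. This gives instances of (1.1) with $f=\frac\mu2\|\cdot\|^2+\iota_{\mathcal X_0}$.

For (2), let $\mu=\min\{l_f,\sigma/(2000n)\}$. Keep $E_1$, and replace $E_2$ by the subspace from Lemma 4.2 with $Z=E_1$ and $\delta=\mu/100$. Proposition 4.1 with $R=1$ gives instances in $\mathcal P(l_f)$.

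In both cases $f$ is not random, and the strong convexity of $g$ implies

$$\mathcal G(\hat z)\ge L(x^*,y^*)-L(x^*,\hat y)\ge\frac\mu2\|\hat y-y^*\|^2 .$$

The mean of $\mathcal G$, over the instance and the method, is thus at least $\mu/1800$. Since $n\le33k$, both assertions follow. □

The instances above depend on $k$. They can be combined into a single instance.

**Proposition 4.2.** *Suppose that $\operatorname{ran}A$ has infinite codimension and that $\sup_jjs_j=\infty$. Consider any method that produces a sequence $\hat z_k$, where $\hat z_k$ is obtained within $k$ calls. Then there is an instance in $\mathcal P(l_f)$ on which $\limsup_kk^2\mathcal G(\hat z_k)=\infty$ with probability at least $1/4$.*

*Proof.* We construct finite-dimensional subspaces $\mathcal Y_i\subset\mathcal Y$ inductively. Let $Z=\sum_{j<i}(\mathcal Y_j+AA^*\mathcal Y_j)$. The sequence $ks_{34k}$ is unbounded. We can therefore choose $k_i>k_{i-1}$, starting from $k_0=0$, with $k_i\ge\dim Z$ and $k_i^2\mu_i\ge i4^i$, where

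$$n_i=32k_i+1,\qquad\sigma_i=s_{34k_i}/2,\qquad\mu_i=\min\{l_f,\sigma_i/(2000n_i)\}.$$

Since $n_i+\dim Z\le34k_i$, the space $Z^\perp$ contains an $n_i$-dimensional subspace $E_1$ on which $\|A^*y\|\ge\sigma_i\|y\|$. Lemma 4.2 provides $E_2\subset(Z+E_1)^\perp$ satisfying (4.2). Put $\mathcal Y_i=E_1+E_2$ and $\mathcal X_i=A^*\mathcal Y_i$. The spaces $\mathcal Y_i$ are mutually orthogonal, and so are the spaces $\mathcal X_i$.

Draw $(W_i,b_i)$ independently from Proposition 4.1 with $R=2^{-i}$, and denote the corresponding saddle points by $(x_i^*,y_i^*)$. Note that $x_i^*=-A^*y_i^*/\mu_i\in\mathcal X_i$. Let $W$ be the closed span of the $W_i$, and set

$$f(x)=\sum_i\frac{\mu_i}2\|P_{\mathcal X_i}x\|^2,\qquad g(y)=\sum_i\frac{\mu_i}2\|P_{\mathcal Y_i}y\|^2-\Big\langle\sum_ib_i,y\Big\rangle+\iota_W(y).$$

The series $\sum_i b_i$ converges because $\|b_i\|\le2^{-i}\|A\|$. The problem separates into blocks, so $\sum_i(x_i^*,y_i^*)$ is a saddle point of norm at most one. Thus the instance belongs to $\mathcal P(l_f)$, and for every $i$,

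$$\mathcal G(\hat z)\ge\frac{\mu_i}2\|P_{\mathcal Y_i}\hat y-y_i^*\|^2 .$$

Given the other blocks, a call to $g$ is simulated by one call to its $i$-th block. By Proposition 4.1, the event $k_i^2\mathcal G(\hat z_{k_i})\ge i/450$ has probability at least $1/4$. Hence infinitely many of these events occur with probability at least $1/4$. Fubini's theorem gives a fixed instance with the same property. □

### 4.3 The attainable rates

We can now state the two main results.

**Theorem 4.2.** *Let $A\ne0$ be a bounded linear operator and let $l_f>0$. The following statements are equivalent.*

*(1) $\mathcal E_k(A,l_f)=O(1/k^2)$.*

*(2) Some deterministic method produces $\hat z_k$ within $k$ calls and satisfies $\mathcal G(\hat z_k)=O(1/k^2)$ on every instance in $\mathcal P(l_f)$, with a constant that may depend on the instance.*

*(3) The range of $A$ has finite codimension, or $\sup_jjs_j(A)<\infty$.*

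*Moreover, if $A$ is not compact and its range has infinite codimension, then $\mathcal E_k(A,l_f)=\Theta(1/k)$.*

*Proof.* Theorems 3.1 and 3.2 show that (3) implies (1) and (2). If (3) fails, then $ks_{66k}$ is unbounded. Hence (1) fails by Theorem 4.1, and (2) fails by Proposition 4.2. For the last assertion, use $\nu_k\le k\|A\|$ in Theorem 3.1 and $\inf_js_j>0$ in Theorem 4.1. □

**Theorem 4.3.** *Let $A\ne0$ be a bounded linear operator. For the class $\mathcal P$, the following statements hold.*

*(1) $\mathcal E_k(A)=o(1/k)$ if and only if $A$ is compact.*

*(2) $\mathcal E_k(A)=O(1/k^2)$ if and only if $\sup_jjs_j(A)<\infty$.*

*(3) If $s_{2j}\ge\delta s_j$ for some $\delta>0$ and all $j$, then $\mathcal E_k(A)=\Theta(s_k/k)$, with constants depending only on $\delta$.*

*Proof.* By Theorems 2.1 and 4.1, $\kappa s_{66k}\le k\,\mathcal E_k(A)\le4\tau_k$. The three bounds of Lemma 2.1 give, in turn, the upper estimates needed for (1), (2) and (3). The converse implications in (1) and (2) follow from the lower estimate and the monotonicity of $s_j$. For (3), note also that $s_{66k}\ge\delta^7s_k$. □

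**Remark 4.1.** The different cases occur for familiar operators. The integration operator on $L^2(0,1)$ has $s_j=2/((2j-1)\pi)$. Its optimal rate on $\mathcal P$ is therefore $\Theta(1/k^2)$, without smoothness or strong convexity. The gradient $\nabla:H_0^1((0,1)^d)\to L^2((0,1)^d)^d$ is not compact. Its range has codimension one for $d=1$ and infinite codimension for $d\ge2$. On $\mathcal P(l_f)$, the rate is thus $O(1/k^2)$ for $d=1$ and $\Theta(1/k)$ for $d\ge2$.

**Remark 4.2.** Every matrix satisfies condition (3) of Theorem 4.2, but the constant in the resulting rate can grow with the dimension. For matrices, the relevant statements are the nonasymptotic bounds. In particular, the proof of Theorem 4.1(2) applies whenever $\dim\ker A^*\ge32k+1$, by taking $E_1\subset(\ker A^*)^\perp$ and $E_2\subset\ker A^*$.

## 5 Conclusion and perspectives

For smooth $f$ and $g$, linear solves give the rate $O(1/k^2)$ for every coupling. When $g$ is nonsmooth and given by its proximal oracle, this rate survives exactly when the range of $A$ has finite codimension or $s_j(A)=O(1/j)$. When both functions are given by proximal oracles and $s_{2j}/s_j$ is bounded away from zero, the optimal rate is $\Theta(s_k(A)/k)$.

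Three questions remain. First, Algorithms 1 and 2 store all their cuts and use exact Gaussian barycenters. We do not know whether an inertial method with a bounded number of stored vectors can attain the same rates. Second, our bounds for $\mathcal E_k(A)$ need not match when the singular values decay very rapidly or irregularly. Third, we have not treated problems in which each of $f$ and $g$ is the sum of a smooth term and a proximal term.
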